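# An exchange argument for the generalized mean field bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Jordan and Russell showed that the Kullback-Leibler (KL) error of generalized mean field (GMF) inference is controlled by the total weight of the cliques that the variable clustering cuts. We give a simpler proof, in which no partition function is estimated. Exchanging one cluster at a time between a sample from the approximation and a sample from the model yields an exact formula for the sum of the two KL divergences, and the bound follows by counting terms. The argument covers every GMF fixed point and gives a constant no larger than the original one. We also show that the constants cannot be improved in general.

## 1 Introduction

Why should the weight of a graph cut control the error of mean field inference? Structured mean field methods treat some of the dependencies in a graphical model exactly and average over the others (Wiegerinck, 2000). In the GMF algorithm (Xing et al., 2003), the exact part consists of disjoint clusters of variables. Xing et al. (2004) proved that the resulting KL error is at most a constant times the weight of the cut, which justifies choosing the clusters by graph partitioning.

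Their proof, the only one we know of for arbitrary fixed points, writes the divergence as an expected potential plus a log ratio of partition functions. It bounds each part from above and below, and then combines the four resulting constants. Related estimates are available when the cut potentials are simply deleted (Jung and Shah, 2006, Riedel et al., 2010). Comparison with such a pruned model controls the *best* product approximation, but GMF may stop at a fixed point that is much worse.

In this paper we compute the symmetrized divergence of Jeffreys (1946), in which the partition functions cancel. This cancellation is well known. For a system split into independent parts, the symmetrized divergence is the gap in the two-sided Bogoliubov inequality of Delle Site et al. (2017). Bhattacharya et al. (2023) use the same divergence, with an interaction term free of normalizing constants, to compare mean field iterates with an optimum. Summing over one-cluster deviations from a fixed point follows the pattern of smoothness arguments for the price of anarchy (Roughgarden, 2015). Our contribution is to observe that these devices reduce the GMF bound to a single identity.

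## 2 The GMF fixed-point equations

Consider a graphical model

$$p(\mathbf{x}) \propto \exp\Big\{\sum_{\alpha}\theta_\alpha\phi_\alpha(\mathbf{x})\Big\}, \tag{1}$$

with finitely many real-valued potentials $\phi_\alpha$, each depending only on the variables in a clique $D_\alpha$. Signs are absorbed into the potentials, so that $\theta_\alpha>0$. The variables may be discrete or continuous.

Partition the variables into clusters $C_1,\dots,C_I$. Let $I_\alpha$ index the clusters that meet $D_\alpha$, and put $k_\alpha=|I_\alpha|$. A clique is *internal* if $k_\alpha=1$ and *cross-border* if $k_\alpha\ge 2$. Let $B$ index the cross-border cliques, and let $B_i$ index those that meet $C_i$. As in Xing et al. (2004), the cross-border potentials are bounded. For $\beta\in B$ we write

$$m_\beta=\inf\phi_\beta,\qquad M_\beta=\sup\phi_\beta,\qquad \Delta_\beta=M_\beta-m_\beta .$$

Given a product distribution $q(\mathbf{x})=\prod_i q_i(\mathbf{x}_{C_i})$, the *peripheral marginal potential* $\phi'_{\beta i}$ is obtained by holding cluster $i$ fixed and averaging $\phi_\beta$ over the other clusters:

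$$\phi'_{\beta i}(\mathbf{x})=\mathbb{E}_{\mathbf{X}\sim q}\,\phi_\beta(\mathbf{x}_{C_i},\mathbf{X}_{-C_i}). \tag{2}$$

We call $q$ a *GMF approximation* if it is a fixed point of the GMF updates, that is, if for every $i$,

$$q_i(\mathbf{x}_{C_i})\propto\exp\Big\{\sum_{D_\alpha\subseteq C_i}\theta_\alpha\phi_\alpha(\mathbf{x})+\sum_{\beta\in B_i}\theta_\beta\phi'_{\beta i}(\mathbf{x})\Big\}. \tag{3}$$

No optimality of $q$ is assumed. If $B$ is empty then $q=p$, so we take $B$ to be nonempty.

## 3 Bounds on the GMF error

The following theorem relates the error of any fixed point to the cut weight $W=\sum_{\beta\in B}\theta_\beta$.

**Theorem 1 (Symmetrized GMF bound)**: *Every GMF approximation $q$ satisfies*

$$\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)\le\sum_{\beta\in B}\theta_\beta k_\beta\Delta_\beta . \tag{4}$$

*In particular, with $b^*=\max_{\beta\in B}k_\beta\Delta_\beta$, which does not depend on the internal potentials,*

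$$0\le \mathrm{KL}(q\|p)\le b^*W. \tag{5}$$

The complete proof is in Appendix A.

This contains Theorem 1 of Xing et al. (2004), including the explicit constants in its proof. That theorem states that $aW\le\mathrm{KL}(q\|p)\le bW$, where

$$a=\max\Big\{0,\ \min_\beta\,(k_\beta-1)m_\beta-\max_\beta\,(k_\beta M_\beta-m_\beta)\Big\},$$

$$b=\max_\beta\,(k_\beta-1)M_\beta-\min_\beta\,(k_\beta m_\beta-M_\beta).$$

Compare each extremum over $\beta$ with its term at one common clique $\beta\in B$. The difference appearing in $a$ is at most $-k_\beta\Delta_\beta$, and $b$ is at least $k_\beta\Delta_\beta$. Hence $a=0$ and $b\ge b^*$, so Eq. (5) gives both inequalities. When all $k_\beta$ equal $k$, it also gives their bound $k\Delta_\phi W$, because $\Delta_\phi=\max_{\beta,\beta'}(M_\beta-m_{\beta'})$ is at least every $\Delta_\beta$.

## 4 Tightness of the bounds

One might hope that a longer argument would give better constants. The next result, which is not needed for Theorem 1, rules this out in general.

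**Proposition 2 (Tightness)**:

*(i) On a finite state space, fix the clustering and the cross-border potentials and weights. There are choices of internal potentials, with corresponding GMF approximations, for which $\mathrm{KL}(q\|p)$ is arbitrarily small.*

*(ii) For every $k\ge2$ there is a family of models with a single cross-border clique, having $k_\beta=k$ and $\Delta_\beta=1$, and of GMF approximations to them, along which $\mathrm{KL}(q\|p)/W\to k=b^*$.*

The examples are constructed in Appendix B. By part (i), no lower constant that is independent of the internal potentials can be positive. By part (ii), the factor $k_\beta$ cannot be reduced in a bound that covers all fixed points.

## 5 Discussion

Our proof shares two elementary observations with that of Xing et al. (2004): internal potentials cancel between $q$ and $p$, and $\phi'_{\beta i}$ has the same mean under $q$ as $\phi_\beta$. It dispenses with everything that follows these observations there, namely the estimate of the expected potentials, the upper and lower comparisons of partition functions, and the combination of the four auxiliary constants (their Eqs. (9)–(15)).

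Because the computation is exact until its last step, it also gives more. It bounds $\mathrm{KL}(p\|q)$ together with $\mathrm{KL}(q\|p)$, and it charges each clique for its own range. In particular, Eq. (4) is unaffected by adding constants to individual potentials, whereas the original $b$ can change. For pairwise models, minimizing the right-hand side of Eq. (4) over clusterings of prescribed sizes is a weighted minimum cut problem with affinities $\theta_{ij}\Delta_{ij}$.

## A Proof of the symmetrized GMF bound

**Proof.**

Draw $\mathbf{X}\sim q$ and $\mathbf{Y}\sim p$ independently, and let $\mathbf{X}^i$ be $\mathbf{X}$ with its $i$th cluster replaced by that of $\mathbf{Y}$. Substitute Eqs. (1) and (3) into the ratio below. All normalizing constants and all internal potentials cancel, leaving

$$\log\frac{q(\mathbf{X})\,p(\mathbf{Y})}{p(\mathbf{X})\,q(\mathbf{Y})}=\sum_{\beta\in B}\theta_\beta\Big[\phi_\beta(\mathbf{Y})-\phi_\beta(\mathbf{X})+\sum_{i\in I_\beta}\big(\phi'_{\beta i}(\mathbf{X})-\phi'_{\beta i}(\mathbf{Y})\big)\Big].$$

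Since $q$ is a product, Eq. (2) gives $\mathbb{E}\,\phi'_{\beta i}(\mathbf{X})=\mathbb{E}\,\phi_\beta(\mathbf{X})$ and $\mathbb{E}\,\phi'_{\beta i}(\mathbf{Y})=\mathbb{E}\,\phi_\beta(\mathbf{X}^i)$. Taking expectations therefore yields

$$\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)=\sum_{\beta\in B}\theta_\beta\,\mathbb{E}\Big[\phi_\beta(\mathbf{Y})+(k_\beta-1)\phi_\beta(\mathbf{X})-\sum_{i\in I_\beta}\phi_\beta(\mathbf{X}^i)\Big]. \tag{6}$$

The bracket adds $k_\beta$ values of $\phi_\beta$ and subtracts $k_\beta$ values of $\phi_\beta$, so it is at most $k_\beta\Delta_\beta$. This proves Eq. (4). Both divergences are nonnegative, so Eq. (5) follows. ■

## B Proof of the tightness proposition

**Proof.**

On a finite state space, any strictly positive product distribution $q$ can be made a fixed point. Compute $\phi'_{\beta i}$ from Eq. (2), and give cluster $C_i$ the internal potential $\log q_i-\sum_{\beta\in B_i}\theta_\beta\phi'_{\beta i}$, with weight one. Then Eq. (3) holds, and

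$$p\propto q\,e^{-h},\qquad h=\sum_{\beta\in B}\theta_\beta\Big(\sum_{i\in I_\beta}\phi'_{\beta i}-\phi_\beta\Big).$$

Consequently, for any configuration $\mathbf{y}$,

$$\mathrm{KL}(q\|p)=\mathbb{E}_q\big[h-h(\mathbf{y})\big]+\log\mathbb{E}_q\,e^{h(\mathbf{y})-h}. \tag{7}$$

For (i), fix $\mathbf{y}$ and let $q(\mathbf{y})\to1$. The function $h-h(\mathbf{y})$ vanishes at $\mathbf{y}$ and is bounded uniformly in $q$, so both terms of Eq. (7) tend to zero.

For (ii), take $k$ binary variables, each forming its own cluster. Let the cross-border potential $\phi$ be the indicator that all $k$ variables agree, with weight $W=\theta>1$. Set $q_i(1)=\varepsilon=1/\theta$ and $\mathbf{y}=(1,\dots,1)$. Then

$$\mathbb{E}_q h=\theta(k-1)\,\mathbb{E}_q\phi\ge\theta(k-1)(1-\varepsilon)^k,\qquad h(\mathbf{y})=\theta(k\varepsilon^{k-1}-1).$$

The last term of Eq. (7) is at least $\log q(\mathbf{y})=-k\log\theta$. Thus

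$$\frac{\mathrm{KL}(q\|p)}{W}\ge(k-1)(1-\varepsilon)^k+1-k\varepsilon^{k-1}-\frac{k\log\theta}{\theta}.$$

The right-hand side tends to $k$ as $\theta\to\infty$, and the left-hand side is at most $k$ by Theorem 1. ■
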